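# ESTIMATING THE GAP AND THE SHADOWS OF AVERAGED ALTERNATING REFLECTIONS FOR TWO CLOSED CONVEX SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averaged alternating reflections (AAR, or Douglas–Rachford) method is known to identify the gap vector between two nonempty closed convex sets in a Hilbert space. Its shadow sequence converges weakly if the distance between the sets is attained, and tends to infinity in norm otherwise. We prove nonasymptotic estimates for the gap and for the size of the shadows. They require neither attainment nor regularity, and they extend to variable relaxation parameters.

The gap estimate comes from an inequality, with optimal constant, for firmly nonexpansive maps that need not have fixed points. The shadow estimate is two-sided: up to absolute constants, the largest distance from the starting point reached in $n$ unrelaxed steps equals the distance reached by $n(n+1)/2$ steps of alternating projections. In finite dimension this gives the exact order at which the shadows escape when the distance is not attained, and we characterize the orders that occur.

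**Keywords:** Alternating projections, best approximation pair, convex set, Douglas–Rachford algorithm, firmly nonexpansive map, minimal displacement vector, reflection, Tikhonov regularization.

## 1 Introduction

The standing assumptions are that

$$X \text{ is a real Hilbert space, with inner product } \langle\cdot,\cdot\rangle \text{ and norm } \|\cdot\|, \tag{1}$$

and that

$$A\subset X \text{ and } B\subset X \text{ are nonempty, closed, and convex, and } x_0\in X. \tag{2}$$

A *best approximation pair* is a pair $(a,b)\in A\times B$ with $\|a-b\|=\inf\|A-B\|$. We do not assume that one exists. Write $P_C$ for the projector onto a nonempty closed convex set $C$, $R_C=2P_C-I$ for the reflector, and $d_C$ for the distance function. Set

$$D=\overline{B-A},\qquad v=P_D(0),\qquad F=(A+v)\cap B. \tag{3}$$

The best approximation pairs are the pairs $(f-v,f)$ with $f\in F$. The *Averaged Alternating Reflections (AAR)* method seeks one by iterating

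$$T=\tfrac12(R_AR_B+I). \tag{4}$$

This is the Douglas–Rachford algorithm of Lions and Mercier [19] for two normal cone maps. Its known behavior is as follows.

**Fact 1.1** *Set $x_n=T^nx_0$ for $n\in\mathbb N$.*

(i) *$x_n-x_{n+1}\to v$ and $P_Bx_n-P_AP_Bx_n\to v$.*

(ii) *If $F=\varnothing$, then $\|P_Bx_n\|\to+\infty$.*

(iii) *If $F\neq\varnothing$, then the shadow sequence $(P_Bx_n)_{n\in\mathbb N}$ converges weakly to a point of $F$.*

*Proof.* Items (i) and (ii) belong to the main theorem of Bauschke, Combettes, and Luke [4, Theorem 3.13]. When $F\neq\varnothing$, that theorem shows that the shadows are bounded and have their weak cluster points in $F$. Weak convergence is due to Svaiter [23] when $A\cap B\neq\varnothing$, and to Bauschke and Moursi [7, Theorem 5.5] in general. ☐

Most later work on this theorem concerns the case in which generalized solutions exist. Affine subspaces are treated in [5], convex functions in [8], and graph splitting schemes in [14]. Bùi, Luo, and Wang [13] showed that the method can fail to converge in norm.

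Item (i) rests on a theorem of Baillon, Bruck, and Reich [1], which was extended to variable relaxations in [11]. Kohlenbach [18] made that extension quantitative in normed spaces. Park and Ryu [20] obtained Hilbert space rates in terms of points at which the minimal displacement is attained or nearly attained. For item (ii), we know of no earlier two-sided estimate valid for general sets.

Our purpose is to replace (i) and (ii) by inequalities that hold at every step and for every pair of sets. For $\lambda>0$, let

$$p_\lambda=\operatorname*{argmin}_{b\in B}\Big(d_A(b)^2+\frac{\|b-x_0\|^2}{\lambda}\Big)\qquad\text{and}\qquad \rho(\lambda)=\|p_\lambda-x_0\|. \tag{5}$$

These objects depend on $(A,B,x_0)$ and not on the algorithm. For $x_n=T^nx_0$ and $n\ge1$, our main result, Theorem 4.3, gives

$$\|x_n-x_{n+1}\|^2\le\min_{b\in B}\Big(d_A(b)^2+\frac{\|b-x_0\|^2}{n}\Big) \tag{6}$$

and

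$$\tfrac12\rho(n)\le\|P_Bx_n-x_0\|,\qquad \tfrac12\rho\Big(\frac{n(n+1)}2\Big)\le\max_{k\le n}\|P_Bx_k-x_0\|\le3\rho\Big(\frac{n(n+1)}2\Big). \tag{7}$$

The right-hand side of (6) tends to $\|v\|^2$, and $\rho$ is bounded exactly when $F\neq\varnothing$. Hence (6) and (7) contain Fact 1.1(i)&(ii), as well as the boundedness in Fact 1.1(iii). They also lead to four further conclusions.

1) The coefficient $1/n$ in (6) cannot be lowered for any $n$.

2) Alternating projections reach a distance of order $\rho(n)$ in $n$ steps. Thus the AAR shadows get as far in $n$ steps as alternating projections do in about $n^2$ steps.

3) If $X$ is finite-dimensional and $F=\varnothing$, then $\|P_Bx_n\|$ itself has the exact order $\rho(n^2)$. In infinite dimension it can fall back to the order $\rho(n)$ infinitely often.

4) The orders of escape that occur in finite dimension are exactly those of the unbounded positive sequences $(t_n)$ such that $t_n$ is nondecreasing, $t_n/n^2$ is nonincreasing, and $\sum t_n^2/n^3<+\infty$. All of them occur in the plane.

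For instance, take $A=\mathbb R\times\{0\}$, $B=\{(s,t): s>0,\ st\ge1\}$, and $x_0=0$. Then $p_\lambda=\big((1+\lambda)^{1/4},(1+\lambda)^{-1/4}\big)$. The AAR shadows therefore escape at the order $n^{1/2}$, and alternating projections at the order $n^{1/4}$.

Section 2 studies the regularized problem (5). Section 3 proves the inequality behind (6) for an arbitrary firmly nonexpansive map. The main theorem is in Section 4, and its sharpness is the subject of Section 5. Section 6 treats finitely many sets.

**Notation.** The symbol $\rightharpoonup$ stands for weak convergence, and $\mathbb N=\{0,1,\ldots\}$. We write $r_n\asymp t_n$ if $r_n/t_n$ lies between two positive constants for all large $n$. A set is *boundedly compact* if its intersection with every closed ball is compact. Empty sums are zero.

## 2 The regularized best approximation problem

A map $S\colon X\to X$ is *firmly nonexpansive* if $2S-I$ is nonexpansive. Equivalently [3, Chapter 4], $G=I-S$ satisfies

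$$(\forall x\in X)(\forall y\in X)\quad\langle x-y,Gx-Gy\rangle\ge\|Gx-Gy\|^2. \tag{8}$$

In that case $I-\mu G$ is nonexpansive for $\mu\in[0,2]$, since it is a convex combination of $I$ and $2S-I$.

**Fact 2.1** *Let $C\subset X$ be nonempty, closed, and convex. For $x\in X$ and $p\in C$,*

$$p=P_Cx\quad\Leftrightarrow\quad(\forall c\in C)\ \ \langle x-p,c-p\rangle\le0. \tag{9}$$

*The projector $P_C$ is firmly nonexpansive. The function $d_C^2$ is convex and differentiable, with gradient $2(I-P_C)$.*

*Proof.* See [3, Chapters 3, 4, and 12]. ☐

Applying (9) to $D$ gives

$$(\forall d\in D)\quad\langle v,d-v\rangle\ge0\quad\text{and hence}\quad\|d-v\|^2\le\|d\|^2-\|v\|^2. \tag{10}$$

It follows that $F=\{b\in B: d_A(b)=\|v\|\}$ is the set of minimizers of $d_A$ over $B$, and that $P_Af=f-v$ for $f\in F$. Since $B$ is weakly closed and $d_A$ is weakly lower semicontinuous,

$$\text{the weak cluster points of a minimizing sequence of } d_A \text{ over } B \text{ lie in } F. \tag{11}$$

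The objective in (5) is continuous and strongly convex, so $p_\lambda$ is well defined. Set

$$w_\lambda=p_\lambda-P_Ap_\lambda\qquad\text{and}\qquad\varepsilon(\lambda)=\|w_\lambda\|^2+\frac{\rho(\lambda)^2}{\lambda}-\|v\|^2 . \tag{12}$$

**Proposition 2.2** *Let $\lambda>0$ and $b\in B$.*

(i) $\langle w_\lambda+\lambda^{-1}(p_\lambda-x_0),\,b-p_\lambda\rangle\ge0$.

(ii) $d_A(b)^2\ge\|w_\lambda\|^2+2\lambda^{-1}\big(\rho(\lambda)^2-\langle p_\lambda-x_0,b-x_0\rangle\big)$.

(iii) *The function $\rho$ is nondecreasing, and $\lambda\mapsto\rho(\lambda)/\lambda$ is nonincreasing.*

(iv) *$\varepsilon(\lambda)\to0$ as $\lambda\to+\infty$, and $\sum_{n\ge1}\rho(n^2)^2/n^3<+\infty$.*

(v) *If $F\neq\varnothing$, then $\rho(\lambda)^2\le\lambda\varepsilon(\lambda)\le d_F(x_0)^2$. If $F=\varnothing$, then $\rho(\lambda)\to+\infty$ as $\lambda\to+\infty$.*

*Proof.* (i): This is the optimality condition for (5).

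(ii): By convexity, $d_A(b)^2\ge\|w_\lambda\|^2+2\langle w_\lambda,b-p_\lambda\rangle$. Now use (i).

(iii): Let $\lambda<\lambda'$, $\rho=\rho(\lambda)$, and $\rho'=\rho(\lambda')$. Add (ii) for $(\lambda,p_{\lambda'})$ to (ii) for $(\lambda',p_\lambda)$ and use the Cauchy–Schwarz inequality. The result is
$$(\rho-\rho')(\rho/\lambda-\rho'/\lambda')\le0 .$$
If $\rho>\rho'$, both factors would be positive. If $\rho/\lambda<\rho'/\lambda'$, both would be negative.

(iv): We have $0\le\varepsilon(\lambda)\le d_A(b)^2-\|v\|^2+\|b-x_0\|^2/\lambda$ for every $b\in B$, so $\varepsilon(\lambda)\to0$. Using $p_{n^2}$ as a competitor in (5) with parameter $(n+1)^2$ gives
$$\varepsilon(n^2)-\varepsilon\big((n+1)^2\big)\ge\rho(n^2)^2\Big(\frac1{n^2}-\frac1{(n+1)^2}\Big)\ge\frac{\rho(n^2)^2}{2n^3}.$$
Now sum over $n$.

(v): For the first claim, use $\|w_\lambda\|\ge\|v\|$ and the competitor $P_Fx_0$. For the second, (iv) shows that $(p_n)_{n\ge1}$ is a minimizing sequence of $d_A$ over $B$. If $F=\varnothing$, it is unbounded by (11), and (iii) applies. ☐

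The function $\rho$ measures how far alternating projections travel. Comparisons of this kind between resolvents and gradient flows are classical in nonlinear interpolation theory; see [12]. The proof below uses the standard estimate for the projected gradient method; compare [10].

**Proposition 2.3** *Let $m\ge1$ and set $y_k=(P_BP_A)^kx_0$ for $k\in\mathbb N$. Then*

$$(2-\sqrt2)\,\rho(m)\le\|y_m-x_0\|\le(2+\sqrt2)\,\rho(m). \tag{13}$$

*Proof.* After a translation, $x_0=0$. Let $b\in B$ and $a=P_Ay_k$. By (9),
$$d_A(y_{k+1})^2\le\|y_{k+1}-a\|^2\le\|b-a\|^2-\|y_{k+1}-b\|^2 .$$
By convexity of $d_A^2$,
$$\|b-a\|^2=\|y_k-a\|^2+2\langle y_k-a,b-y_k\rangle+\|y_k-b\|^2\le d_A(b)^2+\|y_k-b\|^2 .$$
Hence $d_A(y_{k+1})^2-d_A(b)^2\le\|y_k-b\|^2-\|y_{k+1}-b\|^2$.

The choice $b=y_k$ shows that $(d_A(y_k))_{k\ge1}$ is nonincreasing. Now choose $b=p=p_m$, sum over $k<m$, and use Proposition 2.2(ii):
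$$2\|p\|^2-2\langle p,y_m\rangle\le m\big(d_A(y_m)^2-d_A(p)^2\big)\le\|p\|^2-\|y_m-p\|^2 .$$
This says that $\|y_m-2p\|^2\le2\|p\|^2$, and (13) follows. ☐

## 3 A residual inequality for firmly nonexpansive maps

From now on, $(\mu_n)_{n\in\mathbb N}$ is a sequence in $]0,2]$, and

$$\sigma_n=\sum_{k<n}\mu_k(2-\mu_k). \tag{14}$$

We shall combine the inequalities (8) over all pairs of iterates. The weights are those obtained by eliminating the interior nodes of a resistor ladder. It is a classical fact of Kron reduction [16] that such an elimination produces nonnegative weights, and the next proof verifies this directly.

**Lemma 3.1** *Let $n\ge1$ and $c_1,\ldots,c_{n-1}>0$. Let $\xi_0,\ldots,\xi_n$ and $h_0,\ldots,h_n$ be points of $X$ such that $\langle\xi_j-\xi_k,h_j-h_k\rangle\ge\|h_j-h_k\|^2$ for all $j$ and $k$. Then there exist $u_0,\ldots,u_n\in X$ such that, with $\delta_k=(u_{k+1}-u_k)/\mu_k$,*

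$$u_0=h_0,\qquad u_n=h_n,\qquad u_k-h_k=c_k(\delta_k-\delta_{k-1})\quad(1\le k\le n-1), \tag{15}$$

*and*

$$\sum_{k=0}^{n-1}\langle\xi_{k+1}-\xi_k,\delta_k\rangle\ge\sum_{k=0}^{n-1}\mu_k\|\delta_k\|^2+\sum_{k=1}^{n-1}c_k\|\delta_k-\delta_{k-1}\|^2. \tag{16}$$

*Proof.* The equations for $u_1,\ldots,u_{n-1}$ read
$$\Big(1+\frac{c_k}{\mu_{k-1}}+\frac{c_k}{\mu_k}\Big)u_k-\frac{c_k}{\mu_{k-1}}u_{k-1}-\frac{c_k}{\mu_k}u_{k+1}=h_k .$$
This system has real coefficients and is strictly diagonally dominant. So (15) has a unique solution $u$ for arbitrary data $h$, whether scalar or $X$-valued, and $u$ is obtained from $h$ by a fixed real matrix.

Put $\delta_{-1}=\delta_n=0$ and $c_0=c_n=0$. Define a real matrix $L$ by $(Lh)_k=\delta_{k-1}-\delta_k$ for $0\le k\le n$. Then $h_k=u_k+c_k(Lh)_k$, and summation by parts gives, for any family $\xi$,

$$\sum_{k=0}^n\langle\xi_k,(Lh)_k\rangle=\sum_{k=0}^{n-1}\langle\xi_{k+1}-\xi_k,\delta_k\rangle. \tag{17}$$

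Let $h'$ be other data, with corresponding $u'$ and $\delta'$. Applying (17) to $\xi=u'$, we obtain

$$\sum_{k=0}^n\langle h'_k,(Lh)_k\rangle=\sum_{k=0}^{n-1}\mu_k\langle\delta'_k,\delta_k\rangle+\sum_{k=1}^{n-1}c_k\langle(Lh')_k,(Lh)_k\rangle. \tag{18}$$

For scalar data, (18) shows that $L$ is symmetric. Constant data give $u=h$, so the rows of $L$ sum to zero.

We claim that $L_{kj}\le0$ for $k\neq j$. Take the scalar data with $h_j=1$ and all other entries zero. If $u$ attains its minimum at an index $i$ with $0<i<n$, then $\delta_i-\delta_{i-1}\ge0$, so $u_i\ge h_i\ge0$. At the two endpoints $u$ equals $h$. Hence $u\ge0$. For $k\neq j$, the number $(Lh)_k$ equals $-u_k/c_k$ if $0<k<n$, equals $-u_1/\mu_0$ if $k=0$, and equals $-u_{n-1}/\mu_{n-1}$ if $k=n$. This proves the claim.

For the given $\xi$ and $h$, these three properties of $L$ yield
$$\sum_{k=0}^n\langle\xi_k-h_k,(Lh)_k\rangle=\sum_{j<k}(-L_{jk})\big(\langle\xi_j-\xi_k,h_j-h_k\rangle-\|h_j-h_k\|^2\big)\ge0 .$$
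By (17), and by (18) with $h'=h$, this is (16). ☐

**Theorem 3.2** *Let $S\colon X\to X$ be firmly nonexpansive, and set $x_{k+1}=x_k+\mu_k(Sx_k-x_k)$ for $k\in\mathbb N$. If $\sigma_n>0$, then*

$$(\forall y\in X)\quad\|x_n-Sx_n\|^2\le\|y-Sy\|^2+\frac{\|x_0-y\|^2}{\sigma_n}. \tag{19}$$

*Proof.* Both sides depend continuously on $\mu_0,\ldots,\mu_{n-1}$, so we may assume that these numbers are less than $2$. Put $G=I-S$, $s_k=\sigma_n-\sigma_k$, and $c_k=s_k/\mu_k$ for $1\le k\le n-1$. By (8), Lemma 3.1 applies to
$$\xi_0=y,\qquad\xi_k=x_k\quad(1\le k\le n),\qquad h_k=G\xi_k\quad(0\le k\le n).$$
Let $r=(I-\mu_0G)x_0-(I-\mu_0G)y$, so that $\|r\|\le\|x_0-y\|$. Then $\xi_1-\xi_0=r-\mu_0h_0$, and $\xi_{k+1}-\xi_k=-\mu_kh_k$ for $1\le k\le n-1$. Thus (16) becomes

$$\langle r,\delta_0\rangle-\sum_{k=0}^{n-1}\mu_k\langle h_k,\delta_k\rangle\ge\sum_{k=0}^{n-1}\mu_k\|\delta_k\|^2+\sum_{k=1}^{n-1}c_k\|\delta_k-\delta_{k-1}\|^2. \tag{20}$$

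We evaluate the sum on the left in two parts. First, since $u_{k+1}=u_k+\mu_k\delta_k$,

$$-2\sum_{k=0}^{n-1}\mu_k\langle u_k,\delta_k\rangle=\|h_0\|^2-\|h_n\|^2+\sum_{k=0}^{n-1}\mu_k^2\|\delta_k\|^2. \tag{21}$$

Second, by (15) and summation by parts,

$$\begin{aligned}2\sum_{k=0}^{n-1}\mu_k\langle u_k-h_k,\delta_k\rangle&=\sum_{k=1}^{n-1}s_k\big(\|\delta_k\|^2-\|\delta_{k-1}\|^2+\|\delta_k-\delta_{k-1}\|^2\big)\\&=\sum_{k=0}^{n-1}\mu_k(2-\mu_k)\|\delta_k\|^2-\sigma_n\|\delta_0\|^2+\sum_{k=1}^{n-1}\mu_kc_k\|\delta_k-\delta_{k-1}\|^2.\end{aligned} \tag{22}$$

Insert the sum of (21) and (22) into twice (20). The terms $2\mu_k\|\delta_k\|^2$ cancel, and what remains is
$$\|h_n\|^2+\sum_{k=1}^{n-1}(2-\mu_k)c_k\|\delta_k-\delta_{k-1}\|^2\le\|h_0\|^2+2\langle r,\delta_0\rangle-\sigma_n\|\delta_0\|^2\le\|h_0\|^2+\frac{\|r\|^2}{\sigma_n}.$$
This implies (19). ☐

**Remark 3.3** Let $N\colon X\to X$ be nonexpansive, and consider the Krasnosel'skiĭ–Mann iteration $x_{k+1}=(1-\alpha_k)x_k+\alpha_kNx_k$ with $\alpha_k\in\,]0,1[$. For $n\ge1$, (19) reads
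$$\|x_n-Nx_n\|^2\le\|y-Ny\|^2+\frac{\|x_0-y\|^2}{\sum_{k<n}\alpha_k(1-\alpha_k)} .$$
When $y$ is a fixed point, this is the classical Hilbert space estimate; see [15, 17]. Theorem 3.2 allows any $y$, with no loss in the constant.

## 4 The relaxed AAR method

The operator $T$ is firmly nonexpansive because $R_AR_B$ is nonexpansive. Expanding (4) gives $I-T=P_B-P_AR_B$. Throughout this section,

$$x_{n+1}=x_n+\mu_n(Tx_n-x_n),\quad b_n=P_Bx_n,\quad a_n=P_AR_Bx_n,\quad g_n=x_n-Tx_n=b_n-a_n. \tag{23}$$

In addition to $\sigma_n$, we use

$$\tau_n=\sum_{k<n}\mu_k,\qquad\lambda_n=\frac{\tau_n^2+\sigma_n}{2}=\tau_n+\sum_{k<n}\mu_k\tau_k,\qquad M_n=\max_{k\le n}\|b_k-x_0\|. \tag{24}$$

The sequence $(\lambda_n)$ is increasing. The AAR method is the case $\mu_n\equiv1$, in which $\sigma_n=\tau_n=n$ and $\lambda_n=n(n+1)/2$. The case $\mu_n\equiv2$ is the Peaceman–Rachford method.

When $F\neq\varnothing$, the iterates are compared in [4, Lemma 3.12] with the orbit $f-nv$ of a point $f\in F$. We compare them with a straight line issuing from $p_\lambda$, which is only an approximate orbit. The identity in the next proof is of the type used in [7, Section 2].

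**Lemma 4.1** *Let $p\in B$ and $w=p-P_Ap$, and set $z_k=x_k+\tau_kw-p$. Then, for every $k\in\mathbb N$,*

$$\tau_k\langle w,b_k-p\rangle\le\langle x_k+\tau_kw-b_k,\,b_k-p\rangle\le\langle z_k,g_k-w\rangle-\|g_k-w\|^2 \tag{25}$$

*and*

$$\|z_{k+1}\|^2\le\|z_k\|^2-2\mu_k\tau_k\langle w,b_k-p\rangle. \tag{26}$$

*Proof.* The first inequality in (25) is (9) for $b_k=P_Bx_k$. Put $\beta=b_k-p$, $\alpha=a_k-P_Ap$, and $e=g_k-w=\beta-\alpha$. Then
$$\langle z_k,e\rangle-\|e\|^2=\langle z_k-\beta,\beta\rangle+\langle2\beta-z_k-\alpha,\alpha\rangle .$$
The first term on the right is the middle member of (25). The second equals
$$\langle R_Bx_k-a_k,\,a_k-P_Ap\rangle-(\tau_k+1)\langle w,\,a_k-P_Ap\rangle,$$
which is nonnegative by two applications of (9). This proves (25).

Finally, $z_{k+1}=z_k-\mu_ke$ and $\mu_k^2\le2\mu_k$. Hence $\|z_{k+1}\|^2\le\|z_k\|^2-2\mu_k\big(\langle z_k,e\rangle-\|e\|^2\big)$, and (26) follows from (25). ☐

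**Lemma 4.2** *For every $\lambda>0$ and $n\in\mathbb N$, we have $\|b_n-p_\lambda\|\le(1+\lambda_n/\lambda)\rho(\lambda)$.*

*Proof.* Write $p=p_\lambda$, $w=w_\lambda$, $\rho=\rho(\lambda)$, and $\hat x_k=p-\tau_kw$. By Proposition 2.2(i) and (9), $P_B\big(\hat x_k-\tau_k(p-x_0)/\lambda\big)=p$. Since $P_B$ is nonexpansive,

$$\|P_B\hat x_k-p\|\le\tau_k\rho/\lambda. \tag{27}$$

Therefore $\|R_B\hat x_k-(p+\tau_kw)\|\le2\tau_k\rho/\lambda$. By (9), $P_A(p+\tau_kw)=p-w$, so $R_A(p+\tau_kw)=\hat x_k-2w$. As $R_A$ is nonexpansive, we obtain
$$\|T\hat x_k-(\hat x_k-w)\|\le\tau_k\rho/\lambda .$$

The nonexpansive map $I+\mu_k(T-I)$ thus sends $x_k$ to $x_{k+1}$, and sends $\hat x_k$ to a point within $\mu_k\tau_k\rho/\lambda$ of $\hat x_{k+1}$. Since $\|x_0-\hat x_0\|=\rho$, induction gives
$$\|x_n-\hat x_n\|\le\rho+\frac\rho\lambda\sum_{k<n}\mu_k\tau_k .$$
Now $\|b_n-p\|\le\|x_n-\hat x_n\|+\|P_B\hat x_n-p\|$, and the claim follows from (27) and (24). ☐

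**Theorem 4.3 (gap and shadow estimates)** *Assume (1) and (2), let $(\mu_n)_{n\in\mathbb N}$ lie in $]0,2]$, and use the notation (14), (23), and (24).*

(i) *If $\sigma_n>0$, then*
$$d_A(b_n)^2\le\|g_n\|^2\le\min_{b\in B}\Big(d_A(b)^2+\frac{\|b-x_0\|^2}{\sigma_n}\Big).$$
*Consequently, $\|g_n-v\|^2\le\varepsilon(\sigma_n)$ and $\|b_n-P_Ab_n-v\|^2\le\varepsilon(\sigma_n)$.*

(ii) *If $\sigma_n>0$, then $\|b_n-x_0\|\ge\frac12\rho(\sigma_n)$.*

(iii) *For every $n\ge1$, $\ \frac12\rho(\lambda_n)\le M_n\le3\rho(\lambda_n)$.*

(iv) *Suppose that $F=\varnothing$, that $\tau_n\to+\infty$, and that $A$ or $B$ is boundedly compact (as is the case when $X$ is finite-dimensional). Then $\|b_n-x_0\|/M_n\to1$. Hence $\|b_n\|\asymp\rho(\lambda_n)\to+\infty$.*

(v) *Suppose that $\sigma_n\to+\infty$. Then $g_n\to v$, $b_n-P_Ab_n\to v$, and one of two cases occurs.*

- (a) *$F=\varnothing$, and both $\|b_n\|$ and $\|P_Ab_n\|$ tend to $+\infty$.*
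- (b) *$F\neq\varnothing$, and $(a_n,b_n)$ and $(P_Ab_n,b_n)$ converge weakly to the same best approximation pair.*

*Proof.* Translating $A$, $B$, and $x_0$ together, we may assume that $x_0=0$.

(i): The first inequality holds because $a_n\in A$. For $b\in B$ we have $b-Tb=b-P_Ab$, so the second is Theorem 3.2 with $S=T$ and $y=b$. The minimum equals $\|v\|^2+\varepsilon(\sigma_n)$. Since $g_n$ and $b_n-P_Ab_n$ lie in $D$, the remaining bounds follow from (10).

(ii): Let $\lambda=\sigma_n$. By Proposition 2.2(ii) and item (i),
$$\frac2\lambda\big(\rho(\lambda)^2-\langle p_\lambda,b_n\rangle\big)\le d_A(b_n)^2-\|w_\lambda\|^2\le\frac{\rho(\lambda)^2}{\lambda}.$$
Thus $\rho(\lambda)^2/2\le\langle p_\lambda,b_n\rangle\le\rho(\lambda)\|b_n\|$.

(iii): Let $\lambda=\lambda_n$, $p=p_\lambda$, and $\rho=\rho(\lambda)$. For $k\le n$ we have $\lambda_k\le\lambda$, so Lemma 4.2 gives $\|b_k-p\|\le2\rho$. Hence $M_n\le3\rho$.

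For the lower bound, note that neither $b_0,\ldots,b_n$ nor $\lambda_n$ depends on $\mu_n$. We may therefore take $\mu_n=1$. By (24),
$$\bar b=\frac1\lambda\sum_{k=0}^n\mu_k\tau_kb_k$$
is then a convex combination of $b_0,\ldots,b_n$. By (26) and Proposition 2.2(i),
$$\|z_{k+1}\|^2\le\|z_k\|^2+\frac{2\mu_k\tau_k}{\lambda}\langle p,b_k-p\rangle .$$
Summing over $k\le n$ and using $z_0=-p$, we get $0\le\rho^2+2\langle p,\bar b-p\rangle$. Hence $\rho^2/2\le\langle p,\bar b\rangle\le\rho M_n$.

(iv): Put $\Delta=g_{k+1}-g_k$. By (8), $-\mu_k\langle g_k,\Delta\rangle\ge\|\Delta\|^2$, and so
$$\|g_{k+1}\|^2-\|g_k\|^2\le(1-2/\mu_k)\|\Delta\|^2\le0 .$$
Thus $\|g_k\|\le\|g_0\|$ for all $k$. Also $M_n\to+\infty$, by (iii) and Proposition 2.2(v).

Choose $k_n\le n$ with $\|b_{k_n}\|=M_n$. For fixed $a\in A$ and $b\in B$, and for large $n$, the points

$$(1-M_n^{-1})a+M_n^{-1}a_{k_n}\in A\qquad\text{and}\qquad(1-M_n^{-1})b+M_n^{-1}b_{k_n}\in B \tag{28}$$

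form bounded sequences. One of the two sets is boundedly compact, and $g_{k_n}/M_n\to0$. So every subsequence has a further subsequence along which $a_{k_n}/M_n$ and $b_{k_n}/M_n$ converge to a common unit vector $r$. It suffices to show that $\|b_n\|/M_n\to1$ along the latter.

Passing to the limit in (28) shows that $A+r\subset A$ and $B+r\subset B$. Hence (9) yields $\langle x_k-b_k,r\rangle\le0$ and $\langle2b_k-x_k-a_k,r\rangle\le0$ for every $k$. In other words,
$$\langle b_k+g_k,r\rangle\le\langle x_k,r\rangle\le\langle b_k,r\rangle .$$
In particular $\langle g_k,r\rangle\le0$, so $\langle x_k,r\rangle$ is nondecreasing in $k$. Therefore
$$M_n\ge\|b_n\|\ge\langle b_n,r\rangle\ge\langle x_n,r\rangle\ge\langle x_{k_n},r\rangle\ge\langle b_{k_n},r\rangle-\|g_0\| .$$
Now divide by $M_n$ and pass to the limit.

(v): The two limits follow from (i) and Proposition 2.2(iv). Case (a) then follows from (ii) and Proposition 2.2(v).

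For (b) we follow the argument of Bauschke and Moursi [7, Lemma 5.3]. Set $\tilde x_k=x_k+\tau_kv$ and let $f\in F$. Then $f-P_Af=v$, and (10) applied to $d=b_k-f+v$ gives $\langle v,b_k-f\rangle\ge0$. Use Lemma 4.1 with $p=f$. By (26), $\|\tilde x_k-f\|$ is nonincreasing. By (25) and $g_k\to v$,

$$\langle\tilde x_k-b_k,\,b_k-f\rangle\to0. \tag{29}$$

The sequence $(b_k)$ is bounded, by (iii) and Proposition 2.2(v), and its weak cluster points lie in $F$, by (11). Let $f$ and $f'$ be two of them. Since $\|\tilde x_k-f\|$ and $\|\tilde x_k-f'\|$ converge, so does $\langle\tilde x_k,f-f'\rangle$. Subtracting the two instances of (29) gives $\langle\tilde x_k-b_k,f-f'\rangle\to0$. Hence $\langle b_k,f-f'\rangle$ converges, which forces $f=f'$. Thus $b_n\rightharpoonup f$, and both $a_n$ and $P_Ab_n$ converge weakly to $f-v$. ☐

**Remark 4.4** Items (i)–(iv) are the main contribution. For $\mu_n\equiv1$, item (v) is Fact 1.1.

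The divergence of the governing sequence in [4, Theorem 3.13(ii)] becomes quantitative as well. Indeed, (10) gives $\langle x_0-x_n,v\rangle\ge\tau_n\|v\|^2$, and $\|x_n-x_0\|\ge\|b_n-b_0\|$. So, whenever $\sigma_n>0$,
$$\|x_n-x_0\|\ge\max\big\{\tau_n\|v\|,\ \tfrac12\rho(\sigma_n)-d_B(x_0)\big\}.$$
If $A\cap B=\varnothing$ and $\sigma_n\to+\infty$, this bound tends to $+\infty$, because then $v\neq0$ or $F=\varnothing$.

**Corollary 4.5 (AAR versus alternating projections)** *Set $y_m=(P_BP_A)^mx_0$ for $m\in\mathbb N$. For every $n\ge1$,*
$$\tfrac17\|y_n-x_0\|\le\|P_BT^nx_0-x_0\|$$
*and*
$$\tfrac17\|y_{n(n+1)/2}-x_0\|\le\max_{k\le n}\|P_BT^kx_0-x_0\|\le6\,\|y_{n(n+1)/2}-x_0\| .$$
*If $F=\varnothing$ and $A$ or $B$ is boundedly compact, then $\|P_BT^nx_0\|\asymp\rho(n^2)\asymp\|y_{n^2}\|$.*

*Proof.* Combine Theorem 4.3(ii)–(iv) for $\mu_n\equiv1$ with (13), noting that $2(2+\sqrt2)<7$ and $3/(2-\sqrt2)<6$. For the last claim, use also

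$$\tfrac12\rho(n^2)\le\rho\big(n(n+1)/2\big)\le\rho(n^2), \tag{30}$$

which follows from Proposition 2.2(iii). ☐

## 5 Sharpness and the possible orders of escape

The first example shows that Theorems 3.2 and 4.3(i) have the best constant, for every $n$ and every choice of relaxations with $\sigma_n>0$. The formula for $T$ in it is well known; see [2].

**Example 5.1** Identify $\mathbb R^2$ with $\mathbb C$. Let $\ell>0$, $\theta\in\,]0,\pi/2[$, and $s=\sin^2\theta$. Take $B=\mathbb R$, $A=\ell+e^{\mathrm i\theta}\mathbb R$, and $x_0=0$. Then $v=0$ and $Tz-\ell=\cos\theta\,e^{\mathrm i\theta}(z-\ell)$. Moreover, $d_A(b)^2=s(b-\ell)^2$ for $b\in B$. Consequently,

$$p_\lambda=\frac{\ell\lambda s}{1+\lambda s},\qquad\varepsilon(\lambda)=\frac{\ell^2s}{1+\lambda s},\qquad\|g_n\|^2=\ell^2s\prod_{k<n}\big(1-\mu_k(2-\mu_k)s\big). \tag{31}$$

If $\|g_n\|^2\le\varepsilon(\lambda)$ for all $\theta$, then expanding at $s=0$ gives $\lambda\le\sigma_n$. So $\sigma_n$ cannot be replaced by a larger number in either theorem.

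If $\sup_n\sigma_n<+\infty$, the product in (31) has a positive limit, and $g_n\not\to v$. So the hypothesis of Theorem 4.3(v) cannot be weakened.

**Remark 5.2** The constant $3$ in Theorem 4.3(iii) is attained for $X=B=\mathbb R$, $A=\{1\}$, $x_0=0$, and $\mu_0=2$. Indeed, in this case $\lambda_1=2$, $\rho(2)=2/3$, and $M_1=2$. We do not claim that the constants $1/2$ are optimal.

The next example shows that Theorem 4.3(iv) fails without compactness, and that the order $\rho(\sigma_n)$ in Theorem 4.3(ii) cannot be improved in general.

**Example 5.3** For $j\ge2$, set $n_j=2^{2^j}$, $\theta_j=2\pi/n_j$, $s_j=\sin^2\theta_j$, and $\ell_j=\sqrt{n_j}$. Let $X$ be the real Hilbert space of square-summable complex sequences $(z_j)_{j\ge2}$. Let $B$ be the subspace of real sequences, and let
$$A=\{z\in X: z_j\in\ell_j+e^{\mathrm i\theta_j}\mathbb R\ \text{ for all } j\}.$$
The set $A$ is nonempty because $\sum_j\ell_j^2s_j<+\infty$. Take $x_0=0$ and $\mu_n\equiv1$.

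The projections and problem (5) decouple into coordinates. By Example 5.1,
$$(p_\lambda)_k=\frac{\ell_k\lambda s_k}{1+\lambda s_k}\qquad\text{and}\qquad(b_n)_k=\ell_k\big(1-\cos^n\theta_k\cos n\theta_k\big).$$
Thus $\rho(\lambda)\to+\infty$, and so $F=\varnothing$.

Let $n=n_j$. If $k\le j$, then $\cos n\theta_k=1$, and hence
$$0\le(b_n)_k\le\ell_k\min\{1,ns_k\}\le2(p_n)_k .$$
If $k>j$, then $0\le(b_n)_k\le\ell_kn^2\theta_k^2$. The squares of these last bounds sum to $(2\pi)^4n_j^4\sum_{k>j}n_k^{-3}=O(n_j^{-2})$. Therefore
$$\|b_{n_j}\|\le2\rho(n_j)+o(1).$$

Furthermore,
$$\rho(n_j)^2\le\sum_{k<j}n_k+(2\pi)^4n_j^2\sum_{k\ge j}n_k^{-3}=O\big(n_j^{1/2}\big),$$
so $\|b_{n_j}\|=O(n_j^{1/4})$. On the other hand, $\lambda_{n_j}s_j\ge1$, so Theorem 4.3(iii) gives $M_{n_j}\ge\frac14n_j^{1/2}$. Hence $\|b_{n_j}\|/M_{n_j}\to0$.

We can now determine how fast the shadows can escape.

**Theorem 5.4 (orders of escape)** *Let $(r_n)_{n\ge1}$ be a positive sequence that tends to $+\infty$. The following are equivalent.*

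(i) *There exist $X$, $A$, $B$, and $x_0$ as in (1) and (2) such that $\max_{k\le n}\|P_BT^kx_0\|\asymp r_n$.*

(ii) *There exist nonempty closed convex sets $A,B\subset\mathbb R^2$ such that $\|P_BT^nx_0\|\asymp r_n$ for every $x_0\in\mathbb R^2$.*

(iii) *$r_n\asymp t_n$ for some positive sequence $(t_n)_{n\ge1}$ such that $t_n$ is nondecreasing, $t_n/n^2$ is nonincreasing, and $\sum_{n\ge1}t_n^2/n^3<+\infty$.*

*Proof.* (ii)⇒(i): The shadows are unbounded, so $F=\varnothing$. Apply Theorem 4.3(iv).

(i)⇒(iii): Set $t_n=\rho(n^2)$. By Theorem 4.3(iii) and (30), $r_n\asymp t_n$. The other properties follow from Proposition 2.2(iii)&(iv).

(iii)⇒(ii): Put $t_0=0$. Define $\psi(s)=t_k/k^2$ for $s\in[t_{k-1},t_k[$ and $k\ge1$, and $\psi(s)=t_1$ for $s<0$. Since $t_k\to+\infty$, this defines a positive, nonincreasing, right-continuous function on $\mathbb R$.

From $t_{k-1}\ge t_k(k-1)^2/k^2$ we get $t_k-t_{k-1}\le2t_k/k$. Hence
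$$\int_0^\infty\psi\le2\sum_{k\ge1}\frac{t_k^2}{k^3}<+\infty .$$
So $\varphi(s)=\int_s^\infty\psi$ defines a positive, decreasing, convex function. Let
$$A=\mathbb R\times\{-1\}\qquad\text{and}\qquad B=\{(s,t): t\ge\varphi(s)\}.$$
Because $P_BT^n$ is nonexpansive and $r_n\to+\infty$, it suffices to treat $x_0=0$.

Then $p_{n^2}=(s,\varphi(s))$, where $s$ minimizes $n^2(1+\varphi(s))^2+\varphi(s)^2+s^2$. Put $\kappa=n^2(1+\varphi(s))+\varphi(s)$. The one-sided optimality conditions are
$$\kappa\,\psi(s)\le s\le\kappa\,\psi(s-).$$
In particular $s>0$, and so $n^2\le\kappa\le Cn^2$ with $C=1+2\varphi(0)$.

If $s<t_n$, then $\psi(s)\ge t_n/n^2$, which gives the contradiction $s\ge t_n$. If $s>t_n$, then $\psi(s-)\le t_n/n^2$, which gives $s\le Ct_n$. Therefore
$$t_n\le\rho(n^2)\le Ct_n+\varphi(0).$$
Thus $F=\varnothing$, and Corollary 4.5 yields $\|P_BT^n0\|\asymp t_n$. ☐

**Remark 5.5** Every order $n^\gamma$ with $0<\gamma<1$ occurs. The order $n/(\log n)^\gamma$ occurs if and only if $\gamma>1/2$.

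## 6 Finitely many sets

Let $C_1,\ldots,C_J\subset X$ be nonempty, closed, and convex, and let $\omega_1,\ldots,\omega_J$ be positive numbers with sum $1$. Set
$$\Phi=\sum_{j=1}^J\omega_jd_{C_j}^2\qquad\text{and}\qquad Q=\sum_{j=1}^J\omega_jP_{C_j}.$$

We use Pierra's product space [21], as in [4, Section 4]. Give $X^J$ the inner product $\sum_j\omega_j\langle x_j,y_j\rangle$. Let $\mathbf A$ be the diagonal, and put $\mathbf B=C_1\times\cdots\times C_J$, $\mathbf T=\frac12(R_{\mathbf A}R_{\mathbf B}+\mathbf I)$, and $\mathbf x_0=(x_0,\ldots,x_0)$. Define $\zeta_n\in X$ by
$$P_{\mathbf A}\mathbf T^n\mathbf x_0=(\zeta_n,\ldots,\zeta_n).$$
By [4, Remark 4.1], these are the iterates of Spingarn's method of partial inverses [22].

**Corollary 6.1 (Spingarn's method)** *For every $n\ge1$,*
$$\Phi(\zeta_n)\le\min_{y\in X}\Big(\Phi(y)+\frac{\|y-x_0\|^2}{n}\Big)$$
*and, with $m=n(n+1)/2$,*
$$\tfrac17\|Q^mx_0-x_0\|\le\max_{k\le n}\|\zeta_k-x_0\|\le6\,\|Q^mx_0-x_0\| .$$
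*If $X$ is finite-dimensional and $\Phi$ has no minimizer, then $\|\zeta_n\|\asymp\|Q^{n^2}x_0\|\to+\infty$.*

*Proof.* We exchange the order of the two sets, as in [6]. Since $\mathbf A$ is a closed linear subspace, $R_{\mathbf A}$ is a linear involution that fixes $\mathbf x_0$, and $P_{\mathbf A}R_{\mathbf A}=P_{\mathbf A}$. Hence the operator
$$\mathbf T'=\tfrac12(R_{\mathbf B}R_{\mathbf A}+\mathbf I)=R_{\mathbf A}\mathbf TR_{\mathbf A}$$
satisfies $P_{\mathbf A}(\mathbf T')^n\mathbf x_0=P_{\mathbf A}\mathbf T^n\mathbf x_0$.

The diagonal is isometric to $X$. On it, $d_{\mathbf B}^2$ corresponds to $\Phi$, and $P_{\mathbf A}P_{\mathbf B}$ corresponds to $Q$; compare [9]. Now apply Theorem 4.3(i) and Corollary 4.5 with $(A,B)$ replaced by $(\mathbf B,\mathbf A)$. ☐
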